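# The cost of deepest cuts in convex multiplicative programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Oliveira and Ferreira minimizes a product of $m$ convex functions by deepest cuts in the outcome space. Each cut is computed by an inner cutting plane method, restarted from scratch. The total number of weighted-sum problems solved is determined in this paper, for fixed $m\ge2$, factors with values in $[1,2]$, and small inner and outer tolerances $\epsilon_1\le10\epsilon_2$. The worst case, over problems and over the choices that the algorithm leaves open, has order
$$\epsilon_2^{-(m-1)/2}\left[\log(1/\epsilon_1)+(\epsilon_2/\epsilon_1)^{(m-2)/2}\right].$$
For equal tolerances $\epsilon$, a single cut may cost on the order of $\epsilon^{-(m-2)/2}$ problems. Yet the total exceeds the optimum for methods based only on weighted sums by exactly a logarithmic factor. Keeping the inner constraints removes that factor. The upper bound rests on a Fourier-analytic inequality for conjugate convex functions.

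**Keywords** Global optimization · Multiplicative programming · Convex analysis · Cutting planes · Oracle complexity

## 1 Introduction

The subject of this paper is the number of convex programs needed to minimize a product of $m$ positive convex functions on a convex set. When $m$ is small, it is natural to reach the decision variables only through the minimization of weighted sums of the factors, and to conduct the global search in $\mathbb R^m$.

Several methods work in this reduced dimension. In [9] a parametric characterization by weighted sums leads to an approximation scheme, and a scheme for low-rank quasiconcave objectives is given in [7]. Outer approximation is applied to an equivalent concave problem in [11], and is combined with branch and bound in [3].

In [17], Oliveira and Ferreira nest two cutting plane methods. The outer one minimizes the product on a polytope and removes the minimizer by a deepest cut. The inner one, which is Kelley's method [10] on the simplex of weights, finds that cut. A similar nesting underlies the Fenchel cuts of [5]. The experiments in [17] record the number $C$ of cuts and the number $W$ of weighted problems, and suggest that deepest cuts repay their cost. Neither number is bounded there.

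Each level has been studied on its own. The order $\epsilon^{-(m-1)/2}$ for the number of facets of an $\epsilon$-approximation goes back to [6], and adaptive schemes that attain it are analysed in [1,12]. Kelley's method can be very slow, as an example of Nemirovski shows [16, Sect. 3.3]. In the present setting, with both tolerances equal to $\epsilon$, one inner call can take on the order of $\epsilon^{-(m-2)/2}$ steps (Sect. 4.3). Multiplying worst-case bounds for the two levels therefore cannot give less than $\epsilon^{-(m-3/2)}$. We know of no earlier analysis of the two levels together.

It is shown here that the two worst cases cannot occur together. For fixed $m$, factors with values in $[1,2]$ and small tolerances $\epsilon_1\le10\epsilon_2$, the worst-case order of $W$ is
$$\Phi:=\epsilon_2^{-(m-1)/2}\left[\log(1/\epsilon_1)+(\epsilon_2/\epsilon_1)^{(m-2)/2}\right].\tag{1}$$
The ratio $\epsilon_1/\epsilon_2=10$ used in [17] is covered. For equal tolerances, the algorithm can be improved by a factor of order $\log(1/\epsilon)$, and no method based only on weighted sums can gain more. The lower bound for arbitrary methods is a standard hiding argument in the manner of [15]. The main contribution is the two-sided estimate (1).

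The proof charges each inner step to an approximate incidence between a master solution and a weight. Both are surrounded by versions of the regions of Macbeath [13]. In [2] such regions are counted through a reciprocal relation between primal and polar volumes, an idea that is also used here. As noted there, one cap may meet many regions, and this is the difficulty in counting incidences. We overcome it with an $L^2$ inequality. Complex-analytic and Laplace transform arguments for related volume product inequalities appear in [4,14].

Section 2 recalls the algorithm and states the results. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 contains conclusions.

*Notation.* We write $d:=m-1$, $\mathbf 1:=(1,\dots,1)$ and $Q:=[1,2]^m$. The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$. Vector inequalities hold componentwise. The relation $a\lesssim b$ means $a\le cb$ with $c>0$ depending only on $m$. The threshold implied by "small" also depends only on $m$.

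## 2 Preliminary results

Let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex, and let $f=(f_1,\dots,f_m)$ have convex components $f_i:\mathbb R^n\to\mathbb R$, positive on $\Omega$. Writing $G(y):=(\prod_iy_i)^{1/m}$, the multiplicative problem is equivalent to
$$(P_M)\ \left|\ \begin{array}{l}\text{minimize } G(f(x))\\ \text{subject to } x\in\Omega.\end{array}\right.$$
Its optimal value is $G^\star$. A point $x\in\Omega$ is *$\epsilon$-optimal* if $G(f(x))\le(1+\epsilon)G^\star$. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^m$, let $h(w)$ and $x(w)$ be the optimal value and an optimal solution of
$$(P_W)\ \left|\ \begin{array}{l}\text{minimize } \langle w,f(x)\rangle\\ \text{subject to } x\in\Omega.\end{array}\right.$$
Define $\mathcal F:=f(\Omega)+\mathbb R^m_+$ and
$$S(w,y):=\langle w,y\rangle-h(w),\qquad \theta(y):=\max_{w\in\mathcal W}\{-S(w,y)\}.\tag{2}$$
By [17, Theorem 5], $y\in\mathcal F$ if and only if $S(w,y)\ge0$ for all $w\in\mathcal W$. In particular, $y+\theta(y)\mathbf 1\in\mathcal F$. The two algorithms of [17] can be written as follows.

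**Algorithm $A_1$** (a *call* at $y$)

*Step 0:* Choose $w^1\in\mathcal W$, compute $s^1:=f(x(w^1))$ and set $l:=2$.

*Step 1:* Find an optimal solution $(w^l,\sigma^l)$ of
$$(P_L)\ \left|\ \begin{array}{l}\text{maximize } \sigma\\ \text{subject to } \sigma\le\langle w,s^i-y\rangle\ \ (i<l),\quad w\in\mathcal W.\end{array}\right.$$

*Step 2:* Compute $s^l:=f(x(w^l))$ and the *gap* $\gamma_l:=\sigma^l+S(w^l,y)$. If $\gamma_l<\epsilon_1$, set $L:=l$ and return $w^L$. Otherwise increase $l$ by one and go to Step 1.

**Algorithm $A_2$**

*Step 0:* Take a box $\mathcal P^0$ containing the optimal outcomes and set $k:=0$.

*Step 1:* Find a global minimizer $y^k$ of $G$ on $\mathcal P^k$.

*Step 2:* Let $\omega^k$ be the weight returned by a call at $y^k$. If $-S(\omega^k,y^k)<\epsilon_2$, set $C:=k$ and stop. Otherwise put $\mathcal P^{k+1}:=\{y\in\mathcal P^k:S(\omega^k,y)\ge0\}$, increase $k$ by one and go to Step 1.

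A *run* is an execution in exact arithmetic, with any starting weights and any choices among optimal solutions. Its cost $W$ is the sum of the lengths $L$ of its calls. The steps $2\le l<L$ of a call are *intermediate*. The problem is *normalized* if $f(\Omega)\subset Q$ and $\mathcal P^0\subset Q$.

**Theorem 1** *Consider a run on a normalized problem, and a call at $y$.*

*i) For every $i$, $S(w^i,s^i)=\theta(s^i)=0$. For $l\ge2$, $\gamma_l=\min_{i<l}S(w^l,s^i)\le1$.*

*ii) $\sigma^2\ge\sigma^3\ge\dots\ge\theta(y)$, and $0\le\theta(y)+S(w^l,y)\le\gamma_l$ for $l\ge2$.*

*iii) At termination, some computed outcome $s$ satisfies*
$$G^\star\le G(s)\le(1+\epsilon_1+\epsilon_2)G(y^C)\le(1+\epsilon_1+\epsilon_2)G^\star.$$

*Proof* Parts i) and ii) follow from (2), from $\sigma^l=\min_{i<l}\langle w^l,s^i-y\rangle$, and from $\langle w,s^i\rangle\ge h(w)$ on $\mathcal W$. In the last call $\sigma^L<\epsilon_1+\epsilon_2$. By linear programming duality, some convex combination of the $s^i$ is at most $y^C+\sigma^L\mathbf 1\le(1+\epsilon_1+\epsilon_2)y^C$. Part iii) follows because $G$ is concave, increasing and homogeneous, and $\mathcal P^C$ contains the optimal outcomes. □

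The constraints of $(P_L)$ remain valid when $y$ changes. Let $A_2'$ be the variant in which $(P_L)$ has one constraint for every outcome computed so far, in all calls. Theorem 1 holds for $A_2'$ with the same proof, the minimum in i) being taken over all earlier outcomes.

**Theorem 2** *For each $m\ge2$ there is $\epsilon_0\in(0,1/20]$ such that the following statements hold whenever $0<\epsilon_2\le\epsilon_0$ and $0<\epsilon_1\le10\epsilon_2$.*

*i) Every run of $A_2$ on a normalized problem has $C\lesssim\epsilon_2^{-d/2}$ and $W\lesssim\Phi$.*

*ii) Some run of $A_2$ on some normalized problem has $W\gtrsim\Phi$.*

*iii) On one normalized problem, depending only on $m$, every run of $A_2$ that takes vertex solutions of $(P_L)$ has $W\gtrsim\epsilon_2^{-d/2}\log(1/\epsilon_1)$, whatever the starting weights.*

*iv) Every run of $A_2'$ on a normalized problem has $W\lesssim\epsilon_1^{-d/2}$.*

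*v) Let $0<\epsilon\le\epsilon_0$. Suppose that a possibly randomized algorithm learns about $\Omega$ only from solutions of at most $q$ problems $(P_W)$. If it returns an $\epsilon$-optimal solution of every normalized problem with probability at least $1/2$, then $q\gtrsim\epsilon^{-d/2}$.*

With $\epsilon_1=\epsilon_2=\epsilon/2$, the best computed point is $\epsilon$-optimal by Theorem 1. Thus $A_2'$ has the optimal order, and $A_2$ misses it by a factor of order $\log(1/\epsilon)$.

## 3 The conjugate function approach

The problem is normalized throughout this section. For $y\in\mathbb R^m$ and $w\in\mathcal W$ put
$$\xi(y):=(y_m-y_1,\dots,y_m-y_d),\qquad v(w):=(w_1,\dots,w_d),$$
so that $\langle w,y\rangle=y_m-\langle\xi(y),v(w)\rangle$. The cube $K:=[-1,1]^d$ contains $\xi(Q)$ and $v(\mathcal W)$. Define on $\mathbb R^d$ the convex function
$$g(\xi):=\max_{w\in\mathcal W}\{h(w)+\langle\xi,v(w)\rangle\}+\operatorname{dist}(\xi,K)^2.$$
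Let $g^*$ be its conjugate, and let
$$D(\xi,v):=g(\xi)+g^*(v)-\langle\xi,v\rangle\ge0.$$

For $y\in Q$ we have $g(\xi(y))=\theta(y)+y_m$. Also $\langle\xi,v(w)\rangle-g(\xi)\le-h(w)$ for all $\xi$, with equality at $\xi=\xi(f(x(w)))$. Hence $g^*(v(w))=-h(w)$ and
$$D(\xi(y),v(w))=\theta(y)+S(w,y)\qquad(y\in Q,\ w\in\mathcal W).\tag{3}$$
Both $g$ and $g^*$ lie between $\frac18\|\cdot\|^2-c$ and $2\|\cdot\|^2+c$, with $c$ depending only on $m$.

The central estimate is the following. Its proof uses the classical device of making a parameter complex.

**Theorem 3** *For $t>0$ and nonnegative $p,q\in L^2(\mathbb R^d)$,*
$$\iint e^{-D(\xi,v)/t}\,p(\xi)q(v)\,d\xi\,dv\le(2\pi t)^{d/2}\|p\|_2\|q\|_2.\tag{4}$$

*Proof* By monotone convergence we may assume that $p$ and $q$ are bounded and compactly supported. The function
$$I(\lambda):=\iint e^{-\lambda D(\xi,v)}\,p(\xi)q(v)\,d\xi\,dv$$
is entire. It is bounded on $\operatorname{Re}\lambda\ge0$ because $D\ge0$. For real $\tau\ne0$,
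$$I(i\tau)=\iint e^{i\tau\langle\xi,v\rangle}\big(e^{-i\tau g(\xi)}p(\xi)\big)\big(e^{-i\tau g^*(v)}q(v)\big)\,d\xi\,dv.$$
Plancherel's theorem and the Cauchy–Schwarz inequality give $|I(i\tau)|\le(2\pi/|\tau|)^{d/2}\|p\|_2\|q\|_2$.

The entire function $\lambda^dI(\lambda)^2$ is thus bounded by $(2\pi)^d\|p\|_2^2\|q\|_2^2$ on the imaginary axis, and it grows at most polynomially in the right half-plane. By the Phragmén–Lindelöf principle, such a function satisfies the same bound throughout that half-plane. Take $\lambda=1/t$. □

To apply (4) to finite sets, points are replaced by cells. For $t>0$ define
$$A_t(\xi):=\{v:D(\xi,v)\le t\},$$
$$M_t(\xi):=\{\xi':|\langle\xi'-\xi,v-v'\rangle|\le t/50\ \text{ for all }v,v'\in A_t(\xi)\}.$$
The sets $A_t^*(v)$ and $M_t^*(v)$ are defined by exchanging the two arguments of $D$. By the growth bounds above, $A_t(\xi)$ and $A^*_t(v)$ are compact convex sets with nonempty interior. For $\xi,v\in K$ and $t\le1$, they lie in a ball $B$ that depends only on $m$.

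**Theorem 4** *The following statements hold, as do their counterparts for $A^*_t$ and $M^*_t$.*

*i) $\operatorname{vol}A_t(\xi)\cdot\operatorname{vol}M_t(\xi)\gtrsim t^d$.*

*ii) If $\xi'\in M_t(\xi)$, then for all $v$*
$$|D(\xi',v)-D(\xi,v)|\le\tfrac1{50}\big(D(\xi,v)+2t\big).\tag{5}$$

*iii) If $M_t(\xi)$ meets $M_t(\xi')$, then for all $v$*
$$|D(\xi',v)-D(\xi,v)|\le\tfrac1{24}\big(D(\xi,v)+2t\big).\tag{6}$$

*Proof* i) By John's theorem [8], every convex body $A\subset\mathbb R^d$ satisfies $a+\frac12T\mathbb B\subset A\subset a+\frac d2T\mathbb B$ for some point $a$ and invertible matrix $T$. Then
$$T\mathbb B\subset A-A\subset d\,T\mathbb B.\tag{7}$$
For $A=A_t(\xi)$ this gives $M_t(\xi)\supset\xi+\frac t{50d}T^{-\top}\mathbb B$. The determinants cancel in the product of the volumes.

ii) Let $v_0$ be a subgradient of $g$ at $\xi$, so that $D(\xi,v_0)=0$. By convexity, $A_t(\xi)$ contains $v_0+\frac t{D(\xi,v)+t}(v-v_0)$. Hence
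$$|\langle\xi'-\xi,v-v_0\rangle|\le\tfrac1{50}\big(D(\xi,v)+t\big).$$
Moreover,
$$D(\xi',v)-D(\xi,v)=D(\xi',v_0)-\langle\xi'-\xi,v-v_0\rangle.$$
Taking for $v$ a subgradient at $\xi'$ shows that $0\le D(\xi',v_0)\le t/50$. The two displays now give (5).

iii) Applying (5) at a common point shows that $(D(\xi',v)+2t)/(D(\xi,v)+2t)$ lies between $49/51$ and $51/49$. □

A family of points $\xi$ is *$t$-sparse* if their cells $M_t(\xi)$ are pairwise disjoint. For points $v$ the cells $M_t^*(v)$ are used instead. The next result bounds the number of approximate incidences by the same order as the number of points.

**Theorem 5** *Let $0<\alpha\le\beta\le1$.*

*i) An $\alpha$-sparse family in $K$, of either kind, has $\lesssim\alpha^{-d/2}$ members.*

*ii) Let $X\subset K$ be an $\alpha$-sparse family of points $\xi$. For each $\xi\in X$, let $V_\xi\subset K$ be a $\beta$-sparse family of points $v$ with $D(\xi,v)\le2\beta$. Then $\sum_{\xi\in X}|V_\xi|\lesssim\alpha^{-d/2}$.*

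*Proof* i) By symmetry it suffices to treat points $\xi$. The sets $M_\alpha(\xi)\times A_\alpha(\xi)$ are disjoint and have volume $\gtrsim\alpha^d$. By (5), $D\le2\alpha$ on them. By the growth bounds, they lie in $B'\times B$ for a ball $B'$ depending only on $m$. Applying (4) with $t=\alpha$ to the indicators of these balls shows that their total volume is $\lesssim\alpha^{d/2}$.

ii) For $\xi\in X$ and $v\in V_\xi$ consider
$$A_\alpha(\xi)\times M_\alpha(\xi)\times M^*_\beta(v)\times A^*_\beta(v).$$
Any two of these sets have disjoint second factors or disjoint third factors, and each has volume $\gtrsim\alpha^d\beta^d$. By (5) and its counterpart, their points $(v',\xi',v'',\xi'')$ satisfy
$$D(\xi',v')\le2\alpha,\qquad D(\xi',v'')\le3\beta,\qquad D(\xi'',v'')\le2\beta.$$
Their total volume is therefore at most
$$e^7\int_{B\times\mathbb R^d\times\mathbb R^d\times B}e^{-D(\xi',v')/\alpha}\,e^{-D(\xi',v'')/\beta}\,e^{-D(\xi'',v'')/\beta}.$$
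The integral is the inner product of the indicator of $B$ with its image under three integral operators, whose norms are bounded by (4). It is at most $(2\pi)^{3d/2}\alpha^{d/2}\beta^d\operatorname{vol}B$. Divide by $\alpha^d\beta^d$. □

### 3.1 Master problem

From now on $\alpha:=\epsilon_2/2$.

**Theorem 6** *In a run of $A_2$ or $A_2'$, the points $\xi(y^k)$ split into at most $21$ families, each of them $\alpha$-sparse. In particular, $C\lesssim\epsilon_2^{-d/2}$.*

*Proof* Put $r_k:=D(\xi(y^k),v(\omega^k))$. By (3) and Theorem 1 ii), $0\le r_k<\epsilon_1\le20\alpha$. Group the iterations that produce a cut according to $\lfloor r_k/\alpha\rfloor$. The final iteration forms a group of its own.

Let $k<j$ belong to the same group. Since $S(\omega^k,y^j)\ge0$,
$$D(\xi(y^j),v(\omega^k))\ge\theta(y^j)=r_j-S(\omega^j,y^j)\ge r_j+2\alpha>r_k+\alpha.$$
If the cells of $\xi(y^k)$ and $\xi(y^j)$ met, (6) would bound the left-hand side by $r_k+22\alpha/24$. So each group is sparse, and Theorem 5 i) applies. □

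### 3.2 Feasibility problem

For a call at $y$ write $\xi:=\xi(y)$, $v^l:=v(w^l)$, $\zeta^l:=\xi(s^l)$ and $\psi_l:=D(\xi,v^l)$. By (3) and Theorem 1, we have $D(\zeta^i,v^i)=0$, and $0\le\psi_l\le\gamma_l$ for $l\ge2$. Furthermore, for all $i$ and $l$,
$$S(w^l,s^i)=D(\zeta^i,v^l)=\langle\zeta^i-\xi,v^i-v^l\rangle+\psi_l-\psi_i.\tag{8}$$
This quantity is nonnegative, and it is at least $\gamma_l$ when $i<l$.

If $M^*_\beta(v^i)$ meets $M^*_\beta(v^l)$, then (6) gives $D(\zeta^i,v^l)\le\beta/12$. Consequently,
$$\text{the points }v^l\text{ with }\gamma_l\ge\beta\text{ form a }\beta\text{-sparse family.}\tag{9}$$
In particular, every call is finite. Gaps smaller than $\alpha$ require an additional packing estimate, which uses the displacement along normals of [6].

**Theorem 7** *Let $d\ge2$ and $0<\tau\le1$. For $l=1,\dots,N$, let $a_l\in\mathbb B$, $b_l\in d\,\mathbb B$ and $t_l\in[0,2\tau)$. Suppose that $\langle b_i,a_i-a_l\rangle+t_l-t_i$ is nonnegative for all $i,l$, and at least $\tau$ for $i<l$. Then $N\lesssim\tau^{-(d-1)/2}$.*

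*Proof* After splitting the indices into eight classes, we may assume that the $t_l$ differ by at most $\tau/4$. Then $\langle b_i,a_i-a_l\rangle$ is always at least $-\tau/4$, and at least $3\tau/4$ for $i<l$. Hence $\|b_i\|\ge3\tau/8$, except possibly for the last index.

For each $\varrho=2^{-j}d\ge3\tau/8$ with $j\ge0$, consider the indices with $\varrho/2<\|b_i\|\le\varrho$. Put $\mu:=\tau/\varrho\le8/3$ and $n_i:=b_i/\|b_i\|$. Among these indices, $\langle n_i,a_i-a_l\rangle$ is always at least $-\mu/2$, and at least $3\mu/4$ for $i<l$. For $i\ne l$ it follows that
$$\|(a_i+n_i)-(a_l+n_l)\|^2\ge4\langle n_i-n_l,a_i-a_l\rangle\ge\mu.$$
It also follows that the distance from $a_i+n_i$ to the convex hull $H$ of these $a_l$ lies in $[1-\mu/2,1]$.

If $\mu\le1/4$, the open balls of radius $\sqrt\mu/2$ around the points $a_i+n_i$ are disjoint and lie in the shell $|\operatorname{dist}(\cdot,H)-1|\le\sqrt\mu$. The shell has volume $\lesssim\sqrt\mu$, because convex bodies inside $3\mathbb B$ have bounded surface area. So there are $\lesssim\mu^{-(d-1)/2}$ such indices. For $1/4<\mu\le8/3$ the same bound follows from separation alone. Since $d\ge2$, the sum over $\varrho$ is a geometric series of order $\tau^{-(d-1)/2}$. □

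**Theorem 8** *A run of $A_2$ has $\lesssim\Phi$ intermediate steps.*

*Proof* Suppose first that $m\ge3$. It suffices to count the calls in one family of Theorem 6.

*Gaps at least $\alpha$.* Let $\beta=2^j\alpha\le1$ with $j\ge0$. For each call, let $V_\xi$ consist of the intermediate $v^l$ with $\beta\le\gamma_l<2\beta$. By (9) and $\psi_l\le\gamma_l$, Theorem 5 ii) applies, and gives $\lesssim\alpha^{-d/2}$ such steps in all calls together. There are $\lesssim\log(1/\epsilon_2)\lesssim\log(1/\epsilon_1)$ values of $\beta$.

*Gaps less than $\alpha$.* In each call, choose a maximal $\alpha$-sparse subfamily of the intermediate $v^l$ with $\gamma_l<\alpha$, and call its members representatives. By Theorem 5 ii) with $\beta=\alpha$, there are $\lesssim\alpha^{-d/2}$ representatives in total. Assign each of these steps $l$ to a representative $v$ of the same call such that $M_\alpha^*(v^l)$ meets $M^*_\alpha(v)$.

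Fix a representative $v$ and put $A:=A^*_\alpha(v)$. Then $\xi\in A$. For a step $l$ assigned to $v$, (6) gives $D(\zeta^l,v)\le\alpha/12$, so $\zeta^l\in A$. It also gives $|D(\zeta,v^l)-D(\zeta,v)|\le\alpha/8$ for $\zeta\in A$. Subtracting two such differences,
$$|\langle\zeta-\zeta',v^l-v\rangle|\le\alpha/4\qquad(\zeta,\zeta'\in A).$$
With $T$ as in (7), we therefore have
$$a_l:=T^\top(v^l-v)/\alpha\in\mathbb B,\qquad b_l:=T^{-1}(\zeta^l-\xi)\in d\,\mathbb B.$$

Put $t_l:=\psi_l/\alpha$. By (8), the assigned steps with $\tau\alpha\le\gamma_l<2\tau\alpha$ satisfy the hypotheses of Theorem 7. Only the values $\tau=2^{-j}>\epsilon_1/\epsilon_2$ with $j\ge1$ are needed. Thus $\lesssim(\epsilon_2/\epsilon_1)^{(d-1)/2}$ steps are assigned to each representative. This settles the case $m\ge3$.

Now let $m=2$. By Theorem 6, it suffices to show that each call has $\lesssim\log(1/\epsilon_1)$ steps. Put $b_l:=\zeta^l-\xi\in[-2,2]$. For intermediate steps $i<l$, let $\eta:=\gamma_l-\psi_l+\psi_i$. Since $\gamma_l-\psi_l=\sigma^l-\theta(y)$ is nonnegative and nonincreasing, $0\le\eta\le\gamma_i$. By (8),
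$$b_i(v^i-v^l)\ge\eta,\qquad b_l(v^i-v^l)\le\eta-\gamma_l.$$
This excludes $b_i=b_l=0$. If $b_ib_l>0$, it gives $|b_i|\ge\eta\ge\gamma_l\ge\epsilon_1$ and $b_l/b_i+\gamma_l/\eta\le1$. Hence $|b_l|\gamma_l\le|b_i|\gamma_i/4$. Along the steps of one sign, the product $|b_i|\gamma_i$ thus falls by a factor of at least four each time, and it lies in $[\epsilon_1^2,2]$ except possibly at the last of them. □

### 3.3 Global algorithm

*Proof of Theorem 2 i) and iv)* Each call has two steps that are not intermediate, so i) follows from Theorems 6 and 8.

In $A_2'$, the gap at a step is at most $S(w^l,s)$ for every earlier outcome $s$. The argument for (9) then shows that the intermediate weights of all calls together give one $\epsilon_1$-sparse family. Theorems 5 i) and 6 yield $W\lesssim\epsilon_1^{-d/2}+\epsilon_2^{-d/2}\lesssim\epsilon_1^{-d/2}$. □

These upper bounds use only $y^k\in\mathcal P^k$, and not the objective $G$. By translation and scaling, they hold whenever $f(\Omega)$ and $\mathcal P^0$ lie in an axis-parallel cube of side $\Lambda$, with the tolerances divided by $\Lambda$.

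## 4 Worst-case instances

All instances below have $n=m$, $f(x)=x$ and $\mathcal P^0=Q$. They are built from the convex sets
$$\Omega_\rho:=\{x\in Q:G(x)\ge\tfrac43(1+\rho)\},\qquad0\le\rho\le\tfrac1{20}.$$
Each coordinate ranges over $[1,2]$ on $\Omega_\rho$, so $Q$ is the box of individual minima and maxima suggested in [17]. The symbols $h_0$, $S_0$ and $\mathcal F_0$ refer to $\Omega_0$.

For $w>0$ put
$$z(w):=\tfrac43G(w)\,(1/w_1,\dots,1/w_m).$$
Let $\mathcal B_j$ be the closed ball with centre $\mathbf 1/m$ and radius $jr$ in the affine hull of $\mathcal W$. Fix $r\in(0,1)$ so small that $w>0$ and $z(w)\in[1.2,1.5]^m$ on $\mathcal B_3$. For $w\in\mathcal B_3$, the arithmetic–geometric mean inequality shows that $(1+\rho)z(w)$ is the unique minimizer of $\langle w,\cdot\rangle$ on $\Omega_\rho+\mathbb R^m_+$. In particular, $h_0(w)=\frac43mG(w)$ there.

**Theorem 9** *There is $\kappa\ge1$, depending only on $m$, such that*
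$$S_0(w,z(w'))\le\kappa\|w-w'\|^2\qquad(w,w'\in\mathcal B_3),\tag{10}$$
$$\|w-w'\|^2\le\kappa\max\{S_0(w,z),S_0(w',z)\}\qquad(w\in\mathcal W,\ w'\in\mathcal B_2,\ z\in\mathcal F_0).\tag{11}$$
*Moreover, for small $\epsilon_2$ and $\epsilon_1\le10\epsilon_2$, every run of $A_2$ on $\Omega_0$ has $\gtrsim\epsilon_2^{-d/2}$ iterations $k<C$ with $\omega^k\in\mathcal B_1$.*

*Proof* On $\mathcal B_3$ the function $S_0(\cdot,z(w'))$ has bounded second derivatives, and it vanishes together with its gradient at $w'$. This gives (10).

The second derivative of $-G$ at $w$ in a direction $a$ is $G(w)$ times the variance of the numbers $a_i/w_i$. It is positive if $a\ne0$ and $\sum_i a_i=0$. So $S_0(\cdot,z)$ is strongly convex on $\mathcal B_3$, uniformly in $z$. The segment from $w'$ to $w'+\frac r2(w-w')$ lies in $\mathcal B_3$. On it, $S_0(\cdot,z)$ is nonnegative and, by convexity, at most the maximum in (11). Comparing the midpoint with the endpoints gives (11).

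Finally, let $w\in\mathcal B_{1/2}$ and $y:=(1-11\epsilon_2)z(w)\in Q$. Theorem 1 iii) gives $G(y)<G(y^C)$. Hence $y$ violates some cut $k<C$, and $S_0(\omega^k,z(w))\le17\epsilon_2$. By (11), the balls of radius $\sqrt{17\kappa\epsilon_2}$ around the $\omega^k$ cover $\mathcal B_{1/2}$. A comparison of volumes completes the proof. □

The iterations $k<C$ with $\omega^k\in\mathcal B_1$ are called *central*.

### 4.1 Arbitrary algorithms

*Proof of Theorem 2 v)* Choose $N\gtrsim\epsilon^{-d/2}$ weights $\bar w^j\in\mathcal B_1$ at mutual distances at least $3\sqrt{\kappa\epsilon}$. Put
$$a^j:=(1-\epsilon)z(\bar w^j),\qquad\Omega^j:=\operatorname{conv}(\Omega_0\cup\{a^j\})\subset Q.$$
Say that $w$ *detects* $j$ if $S_0(w,a^j)<0$. In that case $S_0(w,z(\bar w^j))\le2\epsilon$. By (11), each weight detects at most one index. Fix the answers $x(w)$ for $\Omega_0$. If $w$ does not detect $j$, the same answer is valid for $\Omega^j$, and we use it.

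An $\epsilon$-optimal solution $x$ for $\Omega^j$ has $G(x)<4/3$, so $x\notin\mathcal F_0$. There is then a weight $w$, depending only on $x$, with $S_0(w,x)<0$. Since $x\in\Omega^j$, this weight detects $j$.

Fix the random choices and run the algorithm on $\Omega_0$. Its queries detect at most $q$ indices. On every other $\Omega^j$ it gives the same output as on $\Omega_0$, and this output is correct for at most one $j$. Averaging over $j$ and the random choices gives $q+1\ge N/2$. □

### 4.2 The cost of restarting

The following argument adapts the insertion radius argument of Delaunay refinement [18]. A small gap can only appear after a comparably small one.

*Proof of Theorem 2 iii)* Consider a central call on $\Omega_0$, and put $z:=y^k+\theta(y^k)\mathbf 1\in\mathcal F_0$. By Theorem 1 ii), $S_0(w^l,z)\le\gamma_l$ for $l\ge2$. Let $\bar\gamma:=r^2/\kappa$, and take $\epsilon_0$ so small that $\epsilon_1\le\bar\gamma^2$.

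Suppose that $l\ge2$ and $\gamma_l\le\bar\gamma$. Applying (11) to $w^l$ and $w^L\in\mathcal B_1$ shows that $w^l\in\mathcal B_2$, so $w^l>0$. The point $(w^l,\sigma^l)$ is a vertex of an $m$-dimensional polyhedron, and no sign constraint is active there. At least two other constraints, with indices $i<j<l$, are therefore active:
$$S_0(w^l,s^i)=S_0(w^l,s^j)=\gamma_l.$$
By (11) with $z=s^i$ and with $z=s^j$, both $w^i$ and $w^j$ lie within $\sqrt{\kappa\gamma_l}\le r$ of $w^l$. They belong to $\mathcal B_3$, so $s^i=z(w^i)$. Now $j\ge2$, and (10) gives
$$\gamma_j\le S_0(w^j,s^i)\le4\kappa^2\gamma_l.$$

Start from $\gamma_L<\epsilon_1$ and repeat this step as long as the gap is at most $\bar\gamma$. The index decreases each time, so
$$L\ge\frac{\log(\bar\gamma/\epsilon_1)}{\log(4\kappa^2)}\gtrsim\log(1/\epsilon_1).$$
Theorem 9 supplies $\gtrsim\epsilon_2^{-d/2}$ central calls. □

### 4.3 The cost of inner accuracy

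*Proof of Theorem 2 ii)* Put $R:=\sqrt{\epsilon_2/\kappa}$ and $\rho:=R^2/(48\kappa)$, and take $\epsilon_0$ so small that $R\le r$. If $m=2$ or $\epsilon_1>\rho$, the second term in the bracket of (1) is bounded, and ii) follows from iii). Assume therefore that $m\ge3$ and $\epsilon_1\le\rho$.

*A run with exact cuts.* In a call at $y^k$ on $\Omega_0$, choose $\omega^k$ attaining $\theta(y^k)$, and choose $p^k\in\Omega_0$ with $p^k\le y^k+\theta(y^k)\mathbf 1$. Then $p^k$ solves $(P_W)$ for $\omega^k$, so the call may start with $w^1=\omega^k$ and $s^1=p^k$.

Every subsequent problem $(P_L)$ in this call has value $\theta(y^k)$. Indeed, the first constraint allows no more, and $(\omega^k,\theta(y^k))$ is always feasible. Choosing this solution ends the call with gap zero. Making that choice at once in every call defines a run, with data $y^k,\omega^k,p^k$ for $0\le k\le C$.

If $\omega^k\in\mathcal B_3$, uniqueness gives $p^k=z(\omega^k)=y^k+\theta(y^k)\mathbf 1$. For two such iterations $i<j<C$, (10) yields
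$$\epsilon_2\le\theta(y^j)\le S_0(\omega^i,p^j)\le\kappa\|\omega^i-\omega^j\|^2.$$
So a central weight is at distance at least $R$ from every other $\omega^j$ with $j<C$. At most one central weight is at distance less than $R/2$ from $\omega^C$. Discarding it leaves $\gtrsim\epsilon_2^{-d/2}$ central iterations $k$ such that
$$\|\omega^k-\omega^j\|\ge R/2\qquad\text{for all }j\ne k.\tag{12}$$

*The instance.* Let
$$\Omega:=\operatorname{conv}(\Omega_\rho\cup\{p^0,\dots,p^C\})\subset\Omega_0.$$
Passing from $\Omega_0$ to $\Omega$ changes neither $\theta(y^k)$ nor $h(\omega^k)$. The same master solutions and cuts therefore form a run on $\Omega$. This remains true if a call is prolonged before it returns to $\omega^k$.

*Prolonging a call.* Fix a central $k$ satisfying (12), and put
$$\chi(w):=S_0(w,p^k)-\rho h_0(w).$$
Recall that $1\le h_0\le2$. Thus $\chi(\omega^k)<0$. At distance $R/4$ from $\omega^k$, (11) gives $S_0(w,p^k)\ge3\rho$, and hence $\chi(w)\ge\epsilon_1$. Each ray from $\omega^k$ in the affine hull of $\mathcal W$ therefore contains a weight with $\chi=\epsilon_1$, at distance at most $R/4$. By (10), that distance is at least $\sqrt{\rho/\kappa}$.

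Take a maximal set of unit directions at mutual distances at least $\kappa\sqrt{\epsilon_1/\rho}$. This yields $N\gtrsim(\epsilon_2/\epsilon_1)^{(d-1)/2}$ weights $w^2,\dots,w^{N+1}\in\mathcal B_2$ with $\chi(w^l)=\epsilon_1$, at mutual distances at least $\sqrt{\kappa\epsilon_1}$.

For $j\ne k$, (11) and (12) give $S_0(w^l,p^j)\ge3\rho>\rho h_0(w^l)$. Together with $\chi(w^l)>0$, this shows that $(P_W)$ on $\Omega$ has value $h(w^l)=(1+\rho)h_0(w^l)$ and solution $s^l=(1+\rho)z(w^l)$. For $2\le i<l$, (11) gives $S_0(w^l,z(w^i))\ge\epsilon_1$, and therefore
$$\langle w^l,s^i\rangle\ge h(w^l)+\epsilon_1=\langle w^l,p^k\rangle=\langle w^l,y^k\rangle+\theta(y^k).$$
For $i=1$ the same relation holds with equality.

Thus $(w^l,\theta(y^k))$ is feasible, hence optimal, for $(P_L)$ at step $l$. Its gap equals $\epsilon_1$, so the call continues. The call can visit all $N$ weights before returning to $\omega^k$. Summing over $k$ gives
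$$W\gtrsim\epsilon_2^{-d/2}(\epsilon_2/\epsilon_1)^{(d-1)/2}.$$
The costlier of this run and a run from iii) has $W\gtrsim\Phi$. □

The same construction applies to the first call alone, at $y^0=\mathbf 1$. Take $R=r$ and $\rho=r^2/(48\kappa)$, and add only $p^0=\frac43\mathbf 1$ to $\Omega_\rho$. For small $\epsilon_1$ that call can take $\gtrsim\epsilon_1^{-(m-2)/2}$ steps, whatever $\epsilon_2$ is. The upper bound of Theorem 2 i) thus cannot be obtained by bounding every call separately when $m\ge3$.

The stopping test of [17] can also be read as $\sigma^L<\epsilon_2$. Theorem 2 remains true under that reading if $\epsilon_1\le\epsilon_2/2$. Every cut then has $-S(\omega^k,y^k)\ge\epsilon_2/2$, so Sect. 3 applies with $\epsilon_2/2$ in place of $\epsilon_2$, and Sect. 4 is unchanged.

## 5 Conclusions

For a fixed number of normalized factors and small tolerances $\epsilon_1\le10\epsilon_2$, the worst-case number of weighted problems solved by the algorithm of [17] has been determined up to a constant factor. With equal tolerances, the only possible gain among weighted-sum methods is a logarithm. With vertex solutions of the inner linear programs, better starting weights do not achieve this gain, whereas keeping the inner constraints does.

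For $m\ge3$, an inner tolerance much smaller than the outer one has a polynomial price in the worst case. The example for this term uses unfavourable starting weights and unfavourable choices among optimal solutions of $(P_L)$, which need not be vertices. No such lower bound is claimed for a particular tie-breaking rule. The dependence of the constants on $m$ and the work of vertex enumeration have not been considered.
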